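\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\peel}{peel}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\nnz}{nnz}

\title{Nested Decomposability: A Rate-Optimal Sufficient Condition for\\ Graph-Theoretic Evaluation of Optimization Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generated linear or mixed-integer model can be compared with a reference model by sampling data and testing the two instances for isomorphism. Wang et al.\ proved that the Weisfeiler--Lehman (WL) test decides this question for symmetric decomposable instances. We extend their theorem to the larger class of \emph{nested decomposable} instances, which can be recognized and compared in near-linear time. We then show that this condition is optimal for sampled data. Take any constraint matrix of size $M$, and draw the objective coefficients and right-hand sides independently and uniformly from $\ell$ values. The condition fails with probability $O(M/\ell^4)$, and no class on which the WL test is correct has a smaller worst-case failure probability, up to a constant factor. Thus $\ell\gg M^{1/4}$ values are necessary and sufficient. Symmetric decomposability needs at least order $M^{3/2}$ values, and amenability, the exact condition for WL to identify an instance among all instances, needs at least order $M^{1/2}$. We also obtain optimal rates for column-sparse models in which only the objective is sampled, and for every higher-dimensional WL test.
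\end{abstract}

\section{Introduction}

Language models are now used to write optimization models, and their output has to be checked. The ORGEval framework of Wang et al.~\cite{orgeval} does this without a solver. It fills the generated and the reference model with the same data, represents both instances as bipartite graphs, and runs the Weisfeiler--Lehman (WL) test. Since this test can accept non-isomorphic graphs, the framework rests on a sufficient condition. Its main theorem \cite[Theorem~3.1]{orgeval} says that two \emph{symmetric decomposable} instances with the same WL coloring are isomorphic.

That theorem leaves three gaps. 1) All repeated colors must occur equally often, which already excludes a packing problem with two bins of one type and three of another. 2) Graph theory offers an exact description of the \emph{amenable} instances, those that WL distinguishes from all others \cite{akrv,kss}, but two identical sparse components with cycles can already violate it. 3) It is not known how often any such condition can hold for sampled data, so there is no measure of how good a condition is.

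In this paper we introduce a recursive condition, nested decomposability, and prove that it holds as often as any sufficient condition can, in the worst case and up to a constant factor in the failure probability (Table~\ref{tab:rates}). Our contributions are the following.
\begin{enumerate}
\item We prove that the WL test decides equivalence of nested decomposable instances. These include all symmetric decomposable instances and all amenable instances with a $0/1$ matrix (Section~\ref{sec:condition}).
\item We check the condition and decide equivalence in time $O(M\log^2M)$, where $M$ is the input size (Section~\ref{sec:algorithm}).
\item We bound the probability that the condition fails, for every constraint matrix (Section~\ref{sec:coverage}).
\item We prove a matching lower bound for all possible sufficient conditions (Section~\ref{sec:optimal}).
\item We obtain matching bounds for the $k$-dimensional WL test for every $k$ (Section~\ref{sec:higher}).
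\end{enumerate}

\begin{table}[h]
\centering
\caption{Order of the number $\ell$ of data values needed for a condition to hold with high probability on every model of size $M$. The entries are proved in Theorems~\ref{thm:coverage} and~\ref{thm:optimal}.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Condition & $b$ and $c$ sampled & $c$ sampled, bounded column sparsity\\
\midrule
Symmetric decomposable \cite{orgeval} & at least $M^{3/2}$ & at least $M^{3/2}$\\
Amenable \cite{akrv,kss} & at least $M^{1/2}$ & at least $M$\\
\textbf{Nested decomposable} & $M^{1/4}$ & $M^{1/2}$\\
Any sufficient condition & at least $M^{1/4}$ & at least $M^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

\subsection{Instances and equivalence}

\begin{definition}[Instance]
An instance $\cP$ is a program $\min\{c^{\top}x: Ax\circ b\}$ with $m\ge1$ constraints, $n\ge1$ variables, relation symbols $\circ_i$ and integrality flags $\tau_j$. Its \emph{size} is $M=m+n+\nnz(A)$, where $\nnz$ counts nonzero entries. We write $\cP_1\sim\cP_2$ if permuting constraints and variables turns $\cP_1$ into $\cP_2$.
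\end{definition}

The constraints and the variables are the \emph{nodes} of $\cP$ and form its two \emph{sides}. Constraint $i$ has the feature $(b_i,\circ_i)$, and variable $j$ has the feature $(c_j,\tau_j)$. For nodes $u,z$ on opposite sides, $a(u,z)=a(z,u)$ is the corresponding entry of $A$, possibly zero. Numbers are compared exactly.

\subsection{The WL test and sufficient conditions}

The WL test first colors each node by its side and feature. It then repeatedly appends to the color of $u$ the multiset of pairs $(a(u,z),\text{color of }z)$ with $a(u,z)\ne0$. We call the final color classes \emph{cells}. They form the coarsest \emph{equitable} partition: each part has one side and one feature, and for parts $X,Y$ on opposite sides and any real $\gamma$, all $u\in X$ have equally many $z\in Y$ with $a(u,z)=\gamma$.

Two instances are \emph{WL-equivalent} if the test gives them the same multiset of colors. It is standard that this holds exactly when they have equitable partitions with the same features, part sizes and counts, and that the partitions into cells then have this property. The version of the test in \cite{orgeval} records weighted sums in place of multisets. The two versions agree on symmetric decomposable instances (Proposition~\ref{prop:contain}).

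\begin{definition}[Complete Class]
A class $\cK$ of instances is \emph{complete} if any two WL-equivalent members of $\cK$ are isomorphic. An instance is \emph{amenable} if every instance WL-equivalent to it is isomorphic to it.
\end{definition}

A sufficient condition in the sense of \cite{orgeval} is the same thing as a complete class. An instance is \emph{symmetric decomposable} if the nodes in non-singleton cells can be divided into groups such that each group has exactly one node from each of these cells and no nonzero entry joins two groups. The theorem of Wang et al.\ states that these instances form a complete class.

\subsection{Sampled instances}

\begin{definition}[Sampling]
Fix $A$, $\circ$, $\tau$ and an integer $\ell\ge1$. Under \emph{full sampling}, all $b_i$ and $c_j$ are independent, and none of them takes any single value with probability more than $1/\ell$. Under \emph{objective sampling}, this is required only of the $c_j$, and $b$ is fixed. A node is \emph{sampled} if its value $b_i$ or $c_j$ is drawn in this way.
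\end{definition}

The main example is the uniform distribution on $\ell$ values. Objective sampling is a case of the discrete model in \cite[Appendix~C]{orgeval}. The analysis there makes all variables distinct, which takes $\ell\gg n^2$. Our bounds apply when $\ell$ is much smaller than the number of nodes.

\section{Methodology}

\subsection{Peeling}

Suppose that every pair of nodes between two color classes carries a weight. Then one weight can be erased without loss, because its positions are exactly the remaining gaps. Erasing may disconnect the graph, and the same step may then become available inside the components.

\begin{definition}[Equitable Graph]
An \emph{equitable graph} is a simple bipartite graph with colored nodes and weighted edges such that each color lies on one side, and every node of color $X$ has the same number $d(X,Y,\gamma)$ of edges of weight $\gamma$ to color $Y$. An edge may have weight zero. The \emph{profile} of the graph consists of these numbers and the sizes of the color classes.
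\end{definition}

Put $d(X,Y)=\sum_\gamma d(X,Y,\gamma)$. A \emph{block} is a pair of nonempty color classes on opposite sides. It is \emph{full} if all its pairs of nodes are edges. Each connected component of an equitable graph is equitable with the same numbers $d$. A block can be full in a component without being full in the whole graph.

\begin{definition}[Peeling]
The graph $\peel(H)$ is obtained from an equitable graph $H$ by deleting, in every full block, all edges of the most frequent weight in that block. In a tie we choose $0$ if it is among the tied weights, and the smallest tied weight otherwise.
\end{definition}

The graph $\peel(H)$ is equitable. Its profile and the deleted weights depend only on the profile of $H$.

For an instance $\cP$, let $H(\cP)$ be the \emph{complete} bipartite graph on its nodes, with the weights $a(u,z)$ and the WL colors. We call $F(\cP)=\peel(H(\cP))$ the \emph{residual graph}. It is a weighted form of the flip of \cite{kss} and of the disparity graph of \cite{akm}. Our condition continues the process inside its components.

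\subsection{Sufficient condition for graph isomorphism testing}
\label{sec:condition}

\begin{definition}[Nested Decomposable Instance]
An equitable graph is \emph{nested} if, for every connected component $K$ with at least one edge, $K$ has a full block and $\peel(K)$ is nested. An instance $\cP$ is \emph{nested decomposable} if $H(\cP)$ is nested.
\end{definition}

The recursion ends because each step deletes an edge. Examples are given in Appendix~\ref{app:examples}.

\begin{theorem}
\label{thm:main}
Let $\cP_1$ be nested decomposable. For every instance $\cP_2$,
\[
\cP_1\sim\cP_2\iff \cP_2\text{ is nested decomposable and WL-equivalent to }\cP_1 .
\]
The isomorphism can be chosen to send any given node to any given node of the same color.
\end{theorem}

In particular, the cells of a nested decomposable instance are the orbits of its symmetry group. The next statement shows that \cite[Theorem~3.1]{orgeval} is a special case.

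\begin{proposition}
\label{prop:contain}
\begin{enumerate}
\item[(a)] An instance that is symmetric decomposable under either version of the WL test is nested decomposable. Two such instances with the same color multiset under that version are WL-equivalent.
\item[(b)] Every amenable instance with a $0/1$ matrix is nested decomposable.
\end{enumerate}
\end{proposition}

With general weights, an amenable instance need not be nested decomposable; a $3\times3$ Latin square is an example. This causes no loss, since a complete class stays complete when all amenable instances are added to it. The proofs are in Appendices~\ref{app:main} and~\ref{app:contain}.

\subsection{Equivalence evaluation}
\label{sec:algorithm}

Call a component \emph{stuck} if it has an edge but no full block. To check the condition, start from $H(\cP)$ and peel all components in rounds. The instance is nested decomposable exactly when no stuck component appears. By Theorem~\ref{thm:main}, Algorithm~\ref{alg:test} never errs, and it is conclusive whenever either input is nested decomposable.

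\begin{algorithm}[h]
\caption{Equivalence detection by peeling}
\label{alg:test}
\begin{algorithmic}[1]
\Require Instances $\cP_1,\cP_2$.
\If{$\cP_1$ and $\cP_2$ are not WL-equivalent} \Return Not equivalent \EndIf
\State Peel each instance until it has no edges or a component is stuck.
\If{neither instance gets stuck} \Return Equivalent \EndIf
\If{exactly one instance gets stuck} \Return Not equivalent \EndIf
\State \Return Undecided
\end{algorithmic}
\end{algorithm}

\paragraph{Efficiency}
On instances of size at most $M$, the algorithm uses $O(\log M)$ peeling rounds and $O(M\log^2M)$ operations (Appendix~\ref{app:time}). The bound stated in \cite{orgeval} is $O(k(m+n)^2)$ for symmetric decomposable instances with $k$ groups.

\section{Analysis}

\subsection{Coverage of sampled instances}
\label{sec:coverage}

\begin{theorem}
\label{thm:coverage}
For every constraint matrix, the probability that the sampled instance is not nested decomposable is at most
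\begin{enumerate}
\item[(a)] $CM/\ell^4$ under full sampling, where $C$ is an absolute constant;
\item[(b)] $C_\kappa M/\ell^2$ under objective sampling, if each column of $A$ has at most $\kappa$ nonzero entries;
\item[(c)] $2m^2/\ell^2$ under objective sampling, with no restriction on $A$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) come from a general bound on repeated colors. The \emph{excess} $\ex(S)$ of a node set $S$ is the number of sampled nodes in $S$ minus the number of cells that these nodes meet. It cannot decrease when $S$ grows.

\begin{theorem}
\label{thm:excess}
Fix an integer $q\ge1$. Under full sampling, the probability that some component of $F(\cP)$ has excess at least $q$ is $O_q(M/\ell^q)$. Under objective sampling with at most $\kappa$ nonzero entries per column, it is $O_{q,\kappa}(M/\ell^q)$.
\end{theorem}

The difficulty is the linear dependence on $M$. The residual graph depends on the sampled data, its edges can be zero entries of $A$, and $A$ can have dense rows and columns. We show that, apart from an unlikely event, only $O(M)$ node sets of each fixed size can be connected in it (Lemma~\ref{lem:candidates}). The proofs are in Appendices~\ref{app:prep} and~\ref{app:coverage}.

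\subsection{Optimality among all sufficient conditions}
\label{sec:optimal}

\begin{theorem}
\label{thm:optimal}
Let $q=4$ for full sampling and $q=2$ for objective sampling. In (a) and (b), $M$ is any positive multiple of $16$, the sampled values are uniform on $\{1,\dots,\ell\}$, and the matrix is a $0/1$ matrix with two ones in each row and column.
\begin{enumerate}
\item[(a)] For every complete class $\cK$ there is a sampled instance $\cP$ of size $M$ with
\[
\Pr[\cP\in\cK]\le\min\Bigl\{\tfrac12+\tfrac12e^{-M/(16\ell^q)},\ 4\sqrt{\ell^q/M}\Bigr\}.
\]
\item[(b)] Some sampled instance of size $M$ is amenable with probability at most $e^{-M^2/(256\ell^q)}$.
\item[(c)] If $M\to\infty$ and $\ell=o(M^{3/2})$, there are sampled instances of size at most $M$, with a single constraint, that are symmetric decomposable with probability $o(1)$.
\end{enumerate}
\end{theorem}

By (a), every complete class fails with probability $\Omega(\min\{1,M/\ell^q\})$ on some model. This matches Theorem~\ref{thm:coverage}(a), and it matches Theorem~\ref{thm:coverage}(b) for each $\kappa\ge2$. The bound holds even for classes that cannot be recognized efficiently. The proof is in Appendix~\ref{app:optimal}.

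\subsection{Higher-dimensional tests}
\label{sec:higher}

Below the threshold $M^{1/4}$ a stronger test is required. For $k\ge2$, let $k$-WL be the $k$-dimensional WL test, indexed so that it corresponds to counting logic with $k+1$ variables. It \emph{identifies} an instance if it distinguishes it from every non-isomorphic instance. Let $q_k$ be the minimum of the number of nodes minus the number of cells, over all instances that $k$-WL does not identify.

\begin{theorem}
\label{thm:higher}
For $k\ge2$ we have $k\le q_k=O(k)$. Under full sampling, $k$-WL fails to identify the instance with probability $O_k(M/\ell^{q_k})$. Conversely, let $\cK$ be any class within which $k$-WL decides isomorphism, and let $M$ and $\ell$ be large in terms of $k$. Then some fully sampled instance of size at most $M$ lies outside $\cK$ with probability $\Omega_k(\min\{1,M/\ell^{q_k}\})$.
\end{theorem}

For $k\ge2$, therefore, the identified instances already attain the optimal rate. For the ordinary WL test they do not, by Theorem~\ref{thm:optimal}(b), and nested decomposability closes this gap. The proof is in Appendix~\ref{app:higher}.

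\section{Conclusion}

We extended the correctness theorem behind ORGEval from symmetric decomposable to nested decomposable instances, with a near-linear-time test. Under full sampling, and under objective sampling with bounded column sparsity, the worst-case failure probability of the new condition is optimal up to a constant factor. The constants in Theorem~\ref{thm:coverage}(a) and (b) are very large and we have not optimized them, so these bounds are asymptotic. The optimal rate for objective sampling with unrestricted columns remains open.

\appendix

\section{Related work}

\paragraph{Equivalence of optimization models}
Chen et al.~\cite{chen} studied the WL test on mixed-integer programs. They singled out the unfoldable instances, whose cells are singletons, and used random features to reach that case. Wang et al.~\cite{orgeval} extended this condition to symmetric decomposability. Other work certifies semantic relations such as equality of feasible sets \cite{meb}. We keep the permutation equivalence of \cite{orgeval}.

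\paragraph{Where the WL test is exact}
Amenable graphs were characterized by Arvind, K\"obler, Rattan and Verbitsky~\cite{akrv} and by Kiefer, Schweitzer and Selman~\cite{kss}, who also treat relational structures. Complete classes with non-amenable members have been studied less. Coste, Csik\'os and Viennot~\cite{ccv} recently proved that connected rooted outerplanar graphs form one. Their condition restricts the support of the matrix, so it cannot cover all models, whatever the data. Our alternation of flips and components is in the spirit of the decomposition of cographs \cite{cographs}.

\paragraph{Random perturbations}
Smoothed analyses of graph isomorphism \cite{grs,akm} perturb the edges, whereas we keep the matrix fixed. The plan of bounding first the degrees and then the components of the residual graph is due to Anastos, Kwan and Moore~\cite{akm}. Our exact dependence on $M$ rests on the count in Lemma~\ref{lem:candidates}. For a fixed number of random node colors, Nerem et al.~\cite{nerem} derive lower bounds for WL from the construction of \cite{cfi}. The pair of cycle graphs in our lower bound is a folklore example.

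\section{Equivalence Evaluation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For a component $K$, let $K_X$ be its set of nodes of color $X$.

\begin{lemma}
\label{lem:size}
Let $K$ and $K'$ be components of equitable graphs with the same numbers $d$. Suppose that they share a color and that each has a full block. Then they have the same profile.
\end{lemma}

\begin{proof}
A component contains exactly the colors that can be reached from any one of its colors through pairs with $d(X,Y)>0$. So $K$ and $K'$ have the same colors. Counting edges gives $|K_X|\,d(X,Y)=|K_Y|\,d(Y,X)$, and likewise for $K'$. Hence there is $\rho>0$ with $|K'_X|=\rho|K_X|$ for all these colors. If $(X,Y)$ is full in $K$, then $|K_Y|=d(X,Y)\le|K'_Y|$, so $\rho\ge1$. A full block of $K'$ gives $\rho\le1$.
\end{proof}

\begin{lemma}
\label{lem:nested}
Two nested graphs $H,H'$ with the same profile admit an isomorphism preserving colors and weights. It can be chosen to send a given node to any given node of the same color.
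\end{lemma}

\begin{proof}
We use induction on the number of edges. Isolated nodes make up whole color classes, the same in both graphs, and can be matched arbitrarily within each color.

By Lemma~\ref{lem:size}, all other components of $H$ and $H'$ that contain a given color have one profile. Since the total class sizes agree, $H$ and $H'$ have equally many of them. Pair them up, taking care to pair the components of the two given nodes.

For a pair $K,K'$, the graphs $\peel(K)$ and $\peel(K')$ are nested, have the same profile, and have fewer edges than $H$. Induction gives an isomorphism between them that respects the given nodes. The same blocks are full in $K$ and $K'$, and the same weight was deleted from each. In such a block the deleted edges are exactly the non-edges after peeling. So the map is also an isomorphism from $K$ to $K'$.
\end{proof}

If $\cP_1$ and $\cP_2$ are WL-equivalent, then $H(\cP_1)$ and $H(\cP_2)$ have the same profile. If both are nested, Lemma~\ref{lem:nested} gives a bijection preserving all entries and colors, and hence all features. Conversely, WL colors and peeling are invariant under isomorphism. This proves the theorem. \qed

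\subsection{Proof of Proposition~\ref{prop:contain}}
\label{app:contain}

All blocks of $H(\cP)$ are full. So a stuck component in any round is a connected subgraph of $F=F(\cP)$.

\begin{lemma}
\label{lem:stuck}
In a stuck component, every color that occurs does so at least twice. On each side, the number of nodes exceeds the number of colors by at least $2$.
\end{lemma}

\begin{proof}
Suppose a node is alone in its color. It has a neighbor of some color $Y$. By equitability it is adjacent to all nodes of color $Y$ in the component, which gives a full block. This proves the first claim.

If the second claim fails on one side, that side therefore consists of two nodes of one color. No block is full, so no node on the other side is adjacent to both. Then the component is disconnected, a contradiction.
\end{proof}

(a) Under either version of the test, each block of $A$ between two color classes has constant row sums and constant column sums. A block with a singleton class is therefore constant. If there are $k\ge2$ groups, every other block is diagonal when its nodes are ordered by group, and so equals $\gamma I_k$ for some $\gamma$. Thus the partition is equitable in our sense. The multiset version refines the sum version, so this partition is the partition into cells. The class sizes and row sums determine the profile, which proves the second assertion.

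Peeling deletes each constant block entirely, and it deletes the zeros of each block $\gamma I_k$. So every component of $F$ is a single node or lies inside one group. Its colors are distinct, and Lemma~\ref{lem:stuck} excludes a stuck component.

(b) By \cite[Theorem~9, conditions B and G]{akrv}, an amenable graph has the following structure. Each non-constant block is a disjoint union of $r\ge2$ equal stars with centers in one cell, or the bipartite complement of such a union. These blocks form a forest on the cells, and each tree can be rooted so that cell sizes do not decrease away from the root.

A union of $r$ such stars has density $1/r$, and for $r=2$ its complement is again a union of stars. So in $F$ every node of a non-root cell has exactly one neighbor in the parent cell. Each connected subgraph of $F$ then has a unique node of least depth, and this node is alone in its color. By Lemma~\ref{lem:stuck} the subgraph is not stuck. \qed

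\subsection{Complexity analysis}
\label{app:time}

Subdivide each nonzero entry by a node colored with its weight. Color refinement then computes the cells and tests WL-equivalence in time $O(M\log M)$ \cite{cc}.

To build $F$, sort the nonzero entries by block and weight. A block whose deleted weight is $0$ contributes just its nonzero entries. In any other block at least half of the entries are nonzero, so we can afford to list the whole block. Thus $F$ has $O(M)$ edges and is found in time $O(M\log M)$. Each later round also takes time $O(M\log M)$.

Let $K$ be a component in some round, and suppose no component of $\peel(K)$ is stuck. Let $K'$ be a component of $\peel(K)$ with an edge, and let $(X,Y)$ be full in $K'$. No block is full in $\peel(K)$ as a whole. Hence another component of $\peel(K)$ contains $X$ or $Y$, and by Lemma~\ref{lem:size} it has the same profile as $K'$. Each color class of $K'$ is therefore at most half as large as in $K$. So there are $O(\log M)$ rounds.

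\subsection{Proof preparation for Theorem~\ref{thm:excess}}
\label{app:prep}

Write $\xi_z$ for the value $b_i$ or $c_j$ of a node $z$. For nodes $u,v$ on the same side, let
\[
D(u,v)=\{z: a(u,z)\ne a(v,z)\}.
\]
This set depends only on $A$. The \emph{frequency} of a weight in a block between two cells is the fraction of the entries equal to it. By equitability, the weight has this same frequency in every row and every column of the block.

\begin{lemma}
\label{lem:far}
Suppose that $|D(u,v)|\ge2t-1$ for an integer $t\ge1$, and that the side opposite to $u,v$ is sampled. Then $u$ and $v$ lie in one cell with probability at most $(t/\ell)^t$.
\end{lemma}

\begin{proof}
Let $\delta_z=a(u,z)-a(v,z)$. After exchanging $u$ and $v$ if necessary, there is a set $T$ of $t$ nodes with $\delta_z>0$. Condition on all values outside $T$, and define
\[
\Lambda=\Bigl\{x\in\mathbb R:\sum_{z\notin T,\ \xi_z=x}\delta_z<0\Bigr\}.
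\]
The nodes of one side with a given value form a union of cells. So if $u,v$ lie in one cell, then $\sum_{z:\xi_z=x}\delta_z=0$ for every $x$. This forces $\{\xi_z:z\in T\}=\Lambda$. That is impossible if $|\Lambda|>t$, and otherwise has probability at most $(t/\ell)^t$.
\end{proof}

\begin{lemma}
\label{lem:degree}
Let $\Delta\ge1$. If $|D(u,v)|\le\Delta$ for all $u,v$ in a cell $X$, then the nodes of $X$ have degree less than $\Delta$ in $F$.
\end{lemma}

\begin{proof}
Choose $u,v\in X$ independently and uniformly. If the block $(X,Y)$ has frequencies $f_\gamma$, then
\[
\mathbb E\,|D(u,v)\cap Y|=|Y|\Bigl(1-\sum_\gamma f_\gamma^2\Bigr)\ge|Y|\bigl(1-\max_\gamma f_\gamma\bigr).
\]
The right side is the degree from $X$ to $Y$ in $F$. Sum over $Y$, and note that $\mathbb E\,|D(u,v)|<\Delta$ because $u=v$ has positive probability.
\end{proof}

Fix an integer $\Delta\ge1$. Call two nodes on the same side \emph{close} if $|D(u,v)|\le\Delta$. Call an instance \emph{tight} if any two nodes in one cell are close. The next lemma is the main step.

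\begin{lemma}
\label{lem:candidates}
For every matrix $A$ and all $\Delta,s\ge1$ there is a family $\mathcal F$ of $O_{\Delta,s}(M)$ node sets, each of size at most $s$, with the following property. In every tight instance with matrix $A$, every set of at most $s$ nodes that is connected in the residual graph belongs to $\mathcal F$.
\end{lemma}

\begin{proof}
For a node set $S$, let $S^+$ be the union of $S$ and all $D(u,v)$ with $u,v\in S$ close. Then $|S^+|\le|S|+\Delta|S|^2$. For each node $u$, fix a set $R(u)$ of $\Delta+1$ nodes close to $u$, or of all such nodes if there are fewer. Put
\[
L(u)=\{u\}\cup\bigcup_{v\in R(u)}D(u,v).
\]
These objects depend only on $A$ and $\Delta$, and $|L(u)|\le1+\Delta(\Delta+1)$. Now consider any tight instance with matrix $A$.

\smallskip\noindent\textbf{Claim 1.} \emph{For each cell $Y$ opposite to $u$, the function $a(u,\cdot)$ is constant on $Y\setminus L(u)$.}

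Suppose $y,y'\in Y\setminus L(u)$ and $a(u,y)\ne a(u,y')$. Every $v\in R(u)$ agrees with $u$ at $y$ and at $y'$, so $R(u)\subseteq D(y,y')$. By tightness $|R(u)|\le\Delta$. Hence $R(u)$ contains every node close to $u$, and in particular the cell $X$ of $u$. So $a(\cdot,y)$ and $a(\cdot,y')$ are constant on $X$ with different values. This contradicts equitability.

\smallskip\noindent\textbf{Claim 2.} \emph{Let $uw$ be an edge of $F$, and let $X$ be the cell of $u$. Then either $w\in L(u)^{++}$, or $a(u,w)\ne0$ and $X\subseteq(L(u)\cup\{w\})^+$.}

We may assume $w\notin L(u)$. Let $Y$ be the cell of $w$, let $\gamma=a(u,w)$, and let $f$ be the frequency of $\gamma$ in $(X,Y)$. Since $\gamma$ was not deleted, $f\le1/2$. By Claim~1,
\[
Y'=\{y\in Y:a(u,y)\ne\gamma\}\subseteq L(u),\qquad |Y'|=(1-f)|Y|.
\]

Suppose $f<1/2$, and choose $x\in X$ with $a(x,w)\ne\gamma$. The node $x$ has $f|Y|$ entries $\gamma$ in $Y$. The set $Y\setminus Y'$ has size $f|Y|$ and contains $w$, so one of these entries lies in $Y'$. They do not fill $Y'$, since $|Y'|>f|Y|$. Thus $x\in D(y,y')$ for some $y,y'\in Y'$, and so $x\in L(u)^+$. It follows that $w\in D(u,x)\subseteq L(u)^{++}$.

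Suppose $f=1/2$. Then the block has exactly two weights and they tie, so the tie rule gives $\gamma\ne0$. The set $Y'\cup\{w\}$ contains more than half of $Y$, so no node of $X$ is constant on it. Hence $X\subseteq(L(u)\cup\{w\})^+$.

\smallskip\noindent\textbf{Claim 3.} \emph{If $S$ contains a cell $X$, and $F$ has an edge between $X$ and a cell $Y$, then $Y\subseteq S^+$.}

The block $(X,Y)$ has at least two weights, and each of them occurs at every $y\in Y$. So each $y$ lies in $D(x,x')$ for some $x,x'\in X$.

\smallskip
Let $T$ be connected in $F$, with $|T|\le s$. Suppose first that $w\in L(u)^{++}$ for every ordered pair of adjacent nodes $u,w\in T$. Then $T$ lies in the set reached from any one of its nodes by at most $s$ steps, each from a node $u$ to a member of $L(u)^{++}$. There are at most $m+n$ sets of this kind.

Otherwise, Claims~2 and~3 give a pair with $a(u,w)\ne0$ such that $T$ lies in the set obtained from $L(u)\cup\{w\}$ by $s$ applications of $S\mapsto S^+$. There are at most $2\nnz(A)$ sets of this kind.

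In total we have at most $2M$ sets. They depend only on $A,\Delta,s$, and their sizes are bounded in terms of $\Delta$ and $s$. Let $\mathcal F$ consist of their subsets of size at most $s$.
\end{proof}

\begin{lemma}
\label{lem:lift}
Let $T$ be a tree in $F$ with at least one edge, and let $U$ be a set of its nodes. There is a map $\varphi$ from $T$ to $F$ that preserves cells, sends edges to edges, and moves at least half of the nodes of $U$.
\end{lemma}

\begin{proof}
Root $T$, and map the root to a uniformly random node of its cell. If $z$ has parent $p$, let $\varphi(z)$ be a uniformly random $F$-neighbor of $\varphi(p)$ in the cell of $z$. The blocks of $F$ are biregular, so by induction $\varphi(z)$ is uniform in the cell of $z$. This cell has at least two nodes, because a block with a singleton cell is constant and contributes no edge to $F$. So each node is moved with probability at least $1/2$, and some outcome moves at least half of $U$.
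\end{proof}

\subsection{Proofs of Theorems~\ref{thm:excess} and~\ref{thm:coverage}}
\label{app:coverage}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
Let $\eta=M/\ell^q$. We may assume $\eta\le1$. Set $\Delta=4q$ under full sampling and $\Delta=4q+2\kappa$ under objective sampling. In the second case any two variables are close. Lemma~\ref{lem:far} with $t=2q$ applies to every pair that is not close. So the instance fails to be tight with probability at most $M^2(2q/\ell)^{2q}=O(\eta^2)$.

Let $s=6q(\Delta+1)$, and take $\mathcal F$ from Lemma~\ref{lem:candidates}. Suppose the instance is tight and a component $K$ of $F$ has $\ex(K)\ge q$. We claim that
\begin{equation}
\label{eq:witness}
\ex(T)\ge q\ \text{ for some }T\in\mathcal F,\qquad\text{or}\qquad \ex(T\cup T')\ge2q\ \text{ for some }T,T'\in\mathcal F.
\end{equation}

If $|K|\le s$, take $T=K$. Otherwise take a tree $T$ in $K$ with $s$ nodes. Its node set is in $\mathcal F$, and we may assume $\ex(T)<q$. Every constraint in $T$ is adjacent to a variable in $T$, and degrees are less than $\Delta$ by Lemma~\ref{lem:degree}. So $T$ has at least $6q$ variables, all of them sampled. At most $2\ex(T)<2q$ of these share a cell with another node of $T$. Hence a set $U$ of at least $4q$ variables are alone in their cells within $T$.

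Apply Lemma~\ref{lem:lift} and let $T'=\varphi(T)$. This set is connected and has at most $s$ nodes, so $T'\in\mathcal F$. It meets the same cells as $T$. The images of the moved nodes of $U$ are distinct and lie outside $T$. So $\ex(T\cup T')\ge2q$, which proves \eqref{eq:witness}.

For a fixed set $S$, reveal its sampled values one at a time. If $\ex(S)\ge j$, at least $j$ of them repeat an earlier value. This has probability at most $\binom{|S|}{j}(|S|/\ell)^j$. The family $\mathcal F$ does not depend on the data, so \eqref{eq:witness} has probability
\[
O\bigl(|\mathcal F|\,\ell^{-q}+|\mathcal F|^2\ell^{-2q}\bigr)=O(\eta+\eta^2)=O(\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
If the instance is not nested decomposable, some component of $F$ contains a stuck component. By Lemma~\ref{lem:stuck}, its excess is at least $4$ under full sampling and at least $2$ under objective sampling. Theorem~\ref{thm:excess} gives (a) and (b).

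For (c), apply Lemma~\ref{lem:far} with $t=2$. Except with probability $\binom m2(2/\ell)^2\le2m^2/\ell^2$, any two constraints in one cell have $|D(u,v)|\le2$. By Lemma~\ref{lem:degree}, each constraint then has degree at most $1$ in $F$. So each component of $F$ has at most one variable, and Lemma~\ref{lem:stuck} excludes a stuck component.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}

The next lemma applies to the WL test and to each $k$-WL. Let $B_0,B_1$ be matrices of the same shape, with common $\circ$ and $\tau$. Call data $(b,c)$ \emph{ambiguous} if the two resulting instances are non-isomorphic but the test does not distinguish them.

\begin{lemma}
\label{lem:switch}
Suppose sampled data are ambiguous with probability at least $p>0$, and the test decides isomorphism within $\cK$. For every $g\ge1$ there is a block-diagonal matrix made of $g$ matrices from $\{B_0,B_1\}$ such that, with independent data for the $g$ positions,
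\[
\Pr[\cP\in\cK]\le\min\bigl\{\tfrac12+\tfrac12e^{-gp},\ (gp)^{-1/2}\bigr\}.
\]
\end{lemma}

\begin{proof}
Choose the matrix at each position by an independent fair coin. Let $r$ be the number of positions with ambiguous data. Condition on all data and on the coins at the other positions. Indistinguishability is preserved by disjoint unions, so the test distinguishes none of the $2^r$ remaining instances. Those in $\cK$ are therefore pairwise isomorphic.

Associate with an instance the vector that counts its connected components of each isomorphism type, where connectivity is through nonzero entries. Each of the $r$ coins adds one of two different vectors to it. Project onto a line on which all $r$ differences are nonzero. Erd\H{o}s~\cite{erdos} proved that at most $\binom r{\lfloor r/2\rfloor}$ subsets of $r$ nonzero reals have the same sum. So the conditional probability of $\cP\in\cK$ is at most $2^{-r}\binom r{\lfloor r/2\rfloor}$. This is at most $1/2$ when $r\ge1$, and it is always at most $(r+1)^{-1/2}$.

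The variable $r$ is binomial with $g$ trials and success probability at least $p$. Hence $\Pr[r=0]\le e^{-gp}$ and $\mathbb E[(r+1)^{-1}]\le1/(gp)$. With Jensen's inequality, both bounds hold on average over the coins. The outcome of the coins that minimizes $\Pr[\cP\in\cK]$ satisfies both.
\end{proof}

(a) Let $I$ be the $2\times2$ identity, let $J$ be the other $2\times2$ permutation matrix, and put
\[
B_0=\begin{pmatrix}I&I\\ I&I\end{pmatrix},\qquad B_1=\begin{pmatrix}I&I\\ I&J\end{pmatrix}.
\]
The graph of $B_0$ consists of two $4$-cycles, and that of $B_1$ is an $8$-cycle. Each has size $16$. Take $\circ$ and $\tau$ constant, and under objective sampling take $b$ constant too. With probability $p=\ell^{-q}$ the data are constant on both displayed pairs of rows and both displayed pairs of columns. These four pairs then form equitable partitions with the same counts, so the data are ambiguous. Apply Lemma~\ref{lem:switch} with $g=M/16$.

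(b) Take $g=M/16$ copies of $B_0$, that is, $2g$ disjoint $4$-cycles. Each receives one of $\ell^q$ equally likely data vectors. If two receive the same vector, we can replace them by $B_1$ and obtain a WL-equivalent, non-isomorphic instance. The probability that all the vectors differ is at most $\exp(-\binom{2g}2/\ell^q)\le\exp(-g^2/\ell^q)$.

(c) Take one all-ones constraint on $n=\lfloor(M-1)/2\rfloor$ variables, with values uniform on a set of size $\ell'=\max\{\ell,n\}$. The variable cells are the classes of equal objective coefficients. For $j\in\{2,3\}$, the number of cells of size $j$ has mean $\mu_j=\Theta(n^j/\ell'^{\,j-1})$, which tends to infinity. Its second factorial moment is
\[
\ell'(\ell'-1)\binom nj\binom{n-j}j\,\ell'^{\,-2j}(1-2/\ell')^{n-2j}=(1+o(1))\mu_j^2 .
\]
By Chebyshev's inequality both sizes occur with probability $1-o(1)$. This rules out symmetric decomposability. \qed

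\subsection{Proof of Theorem~\ref{thm:higher}}
\label{app:higher}

Two instances are $k$-WL-equivalent exactly when Duplicator wins the bijective game with $k+1$ pairs of pebbles \cite{cfi,hella}. In each round Spoiler lifts a pair, Duplicator names a bijection $\psi$, and Spoiler places the pair on some $u$ and $\psi(u)$. Duplicator must always preserve equalities, features and entries among the pebbled nodes. A winning strategy also preserves WL colors.

\paragraph{Bounds on $q_k$.}
Suppose an instance has at most $k-1$ more nodes than cells. Spoiler pebbles all but one node of each cell. Only one bijection then respects the colors and the pebbles, and the two spare pairs force it to be an isomorphism. So $q_k\ge k$.

By \cite{cfi}, there are non-isomorphic colored graphs of degree three with $O(k)$ vertices on which Duplicator wins with $2k+2$ pairs. Take their edge--vertex incidence matrices, with the vertex colors as objective coefficients. A pebble on an edge is simulated by pebbles on its two ends, so these instances are $k$-WL-equivalent. They are non-isomorphic and have $O(k)$ nodes. So $q_k=O(k)$.

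\paragraph{Upper bound.}
By Theorem~\ref{thm:excess}, it suffices to show that $\cP$ is identified when all components of $F(\cP)$ have excess less than $q_k$. Let $\cP'$ be $k$-WL-equivalent to $\cP$. The two instances have the same profile and hence the same deleted weights. So Duplicator's winning strategy preserves the edges of the residual graphs. It also preserves whether two pebbled nodes lie in one residual component. Otherwise Spoiler keeps one pair fixed and walks two other pairs along a connecting path.

Let $\psi$ be Duplicator's first bijection, and let $K,K'$ be the components of some $u$ and of $\psi(u)$. As long as a pair of pebbles lies on $K,K'$, her bijections map $K$ onto $K'$. She therefore wins the game on the sub-instances induced by $K$ and $K'$, with the WL colors encoded in their features. The sub-instance on $K$ has fewer than $q_k$ more nodes than cells, so the two are isomorphic.

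Thus $\psi$ preserves the isomorphism type of the component of each node. Counting nodes shows that the two residual graphs have equally many components of each type. They are therefore isomorphic, and restoring the deleted weights gives $\cP\sim\cP'$.

\paragraph{Lower bound.}
Take an instance attaining $q_k$, with $h$ cells, and a non-isomorphic instance that is $k$-WL-equivalent to it. Number their nodes so that corresponding cells coincide, and let $B_0,B_1$ be their matrices. Data that are constant on each cell and distinct on distinct cells are ambiguous. For uniform data and $\ell\ge h^2$, this event has probability at least $\ell^{-q_k}/2$. Apply Lemma~\ref{lem:switch} with $g=\Theta_k(M)$. \qed

\section{Examples}
\label{app:examples}

\begin{example}[Packing with two resources and two bin types]
Consider the binary program
\[
\min\sum_jc_jy_j\quad\text{s.t.}\quad\sum_is_{ir}x_{ij}\le\beta_{jr}y_j\ \ (r=1,2;\ \text{all }j),\qquad\sum_jx_{ij}=1\ \ (\text{all }i).
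\]
Let bins $1,2$ be identical, let bins $3,4,5$ be identical, and let the data be otherwise generic. The assignment constraints are singleton cells. Every other cell consists of the nodes with one role in the bins of one type. The nontrivial components of $F$ are the five bins, and each has distinct colors. So the instance is nested decomposable.

It is not symmetric decomposable, because it has cells of sizes $2$ and $3$. It is not amenable either. Exchanging $x_{11}$ and $x_{12}$ in the constraints for the second resource keeps the profile, but merges two components of $F$.
\end{example}

\begin{example}[Several levels of nesting]
With constant features, the matrix
\[
\begin{pmatrix}1&2&3&3\\2&1&3&3\\3&3&1&2\\3&3&2&1\end{pmatrix}
\]
has one constraint cell and one variable cell. The first round deletes the weight $3$ and leaves two components, each a full block. The second round deletes the weight $1$ and leaves four single edges, which the third round deletes. So this dense instance is nested decomposable, although it has no singleton cell.
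\end{example}

\end{document}
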